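# MATS: A Short Proof of Bootstrap Validity for Singular and Heteroscedastic MANOVA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate data often have covariance matrices that differ between groups and may be singular. For such data, Friedrich and Pauly (2018) introduced a modified ANOVA-type statistic (MATS). They showed that finite second moments suffice for a parametric, a wild and a nonparametric bootstrap to approximate its null distribution. We give a short proof of all three results. Once the data are fixed, the parametric case follows from two exact distributions, and the other two cases follow from one deterministic limit for sums over the residuals. No truncation, Lindeberg–Feller theorem or bootstrap limit theorem is used. The argument gives almost sure convergence, needs only two moments of the wild bootstrap weights, and covers degenerate limit distributions.

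*Keywords:* Bootstrap; Characteristic Functions; Quadratic Forms; Singular Covariance Matrices

## 1. Motivation and Introduction

Suppose that a study reports a total score together with its subscales. The covariance matrix of the endpoints is then singular, and there is usually no reason to believe that it is the same in all treatment groups. The bootstrapped Wald-type tests of [5] allow for unequal covariance matrices but require them to be non-singular. Building on [8], Friedrich and Pauly [4] therefore proposed the MATS, which standardizes by the empirical variances alone. Their main theorem states that the parametric bootstrap of the MATS is valid whenever second moments exist. Companion theorems treat the wild and the nonparametric bootstrap.

For the parametric and the wild bootstrap, the proofs in [4] truncate the observations and apply the Lindeberg–Feller theorem to both the truncated part and the remainder. The truncation is then removed by comparing two quadratic forms in an iterated limit. For the nonparametric bootstrap, [4] quotes a bootstrap central limit theorem [2] and a bootstrap law of large numbers [3].

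Two later papers are closest to ours. Zimmermann, Pauly and Bathke [11] extend the parametric and wild procedures to models with covariates, assuming finite fourth moments. They already use the exact conditional normality of the parametric bootstrap estimator, see the account in [1, Appendix A.3], and we use this observation too. Sattler, Pauly and Munko [6] treat the same two procedures for general quadratic forms under second moments. They assume a non-degenerate limit and verify the conditions of a central limit theorem for triangular arrays given the data.

Our aim is to prove the three theorems of [4] at full strength from the basic limit theorems alone. We fix a data sequence that obeys the strong law of large numbers, so that each bootstrap sample has an explicit, non-random law. Only its means and mean squares matter. For the parametric bootstrap these are exactly normal and exactly scaled $\chi^2$, which finishes the proof. For the other two procedures, their characteristic functions depend on the data only through sums $\sum_k f(t^\top r_k)$ over the scaled residuals $r_k$, and one elementary limit evaluates all of these sums.

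The ingredients are classical. Fixing the data sequence goes back at least to [2, 7]. The negligibility of the largest observation is the usual step in the conditional multiplier central limit theorem [10, Section 2.9]. Our calculation with characteristic functions adapts the textbook proofs of the central limit theorem and the weak law [9, Chapter 2]. What we contribute is their arrangement into one short, complete proof.

Section 2 introduces the model and the MATS, and Section 3 states the bootstrap theorems. Their consequences for tests are given in Section 4, followed by a discussion in Section 5. Section 6 contains all proofs.

## 2. Statistical Model, Hypotheses and Test Statistic

We write $A^+$ for the Moore–Penrose inverse of a matrix $A$, $\oplus$ for the direct sum and $\mathrm i$ for the imaginary unit. Convergence in distribution and in probability are denoted by $\xrightarrow{\mathcal D}$ and $\xrightarrow{\Pr}$.

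As in [4], the observations are $d$-dimensional vectors

$$X_{ik}=\mu_i+\epsilon_{ik},\qquad i=1,\dots,a,\quad k=1,\dots,n_i .$$

The errors are independent, identically distributed within each group, and satisfy, for all $i$ and $s=1,\dots,d$,

1. $\mathrm E(\epsilon_{i1})=0$,
2. $0<\sigma_{is}^2=\operatorname{Var}(\epsilon_{i1s})<\infty$,
3. $\operatorname{Cov}(\epsilon_{i1})=V_i\ge 0$, possibly singular.

With $N=\sum_i n_i$, we assume $n_i/N\to\kappa_i>0$ as $N\to\infty$. These conditions are in force throughout.

To speak of almost sure convergence, we take the errors of each group to be the first $n_i$ terms of an infinite i.i.d. sequence. This is no restriction for the statements of [4], since convergence in probability to zero depends only on the law of the data $X=(X_{ik})$ for each $N$.

Let $\mu=(\mu_1^\top,\dots,\mu_a^\top)^\top$. The null hypothesis is $H_0:T\mu=0$, where $T=H^\top(HH^\top)^+H$ for a contrast matrix $H\neq0$. We only use that $T$ is an orthogonal projection.

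For any array $Y=(Y_{ik})$ of the same shape as $X$, let $\overline Y_\bullet$ stack the group means $\overline Y_{i\cdot}$. Let $\widehat\sigma^2_{is}(Y)$ be the empirical variance of component $s$ in group $i$, with divisor $n_i-1$, and put

$$\widehat D_N(Y)=\operatorname{diag}\Big(\frac N{n_i}\,\widehat\sigma_{is}^2(Y)\Big),\qquad
Q_N(Y)=N\,\overline Y_\bullet^\top T\big(T\widehat D_N(Y)T\big)^+T\,\overline Y_\bullet .$$

The MATS is $Q_N=Q_N(X)$. Its limit is described by

$$D=\operatorname{diag}(\kappa_i^{-1}\sigma_{is}^2),\qquad \Sigma=\bigoplus_{i=1}^a\kappa_i^{-1}V_i,\qquad M=T(TDT)^+T .$$

**Theorem 2.1** ([4, Theorem 2.1]). *Let $\lambda_{is}$ be the eigenvalues of $M\Sigma$, and let $Z_{is}$ be independent $\chi^2_1$ variables. Under $H_0$,*

$$Q_N\xrightarrow{\mathcal D}Z=\sum_{i=1}^a\sum_{s=1}^d\lambda_{is}Z_{is}.$$

The limit may be degenerate. We shall see that $Z=0$ exactly when $T\Sigma=0$. This happens, for example, if $a=1$, $d=2$, $H=(1,-1)$ and the two error components coincide. The theorems below include this case.

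## 3. Bootstrap Procedures

In each procedure, the groups are resampled independently given the data. We write $\Pr_\mu$ for probabilities when the true mean vector is $\mu$. Throughout this section, $\mu\in\mathbb R^{ad}$ is arbitrary and $\mu_0$ is any vector with $T\mu_0=0$. The theorems are numbered as in [4], where they are stated with convergence in probability.

### 3.1. The Parametric Bootstrap

Let $\widehat V_i$ be the empirical covariance matrix of group $i$, with divisor $n_i-1$. Given the data, draw $X^*_{i1},\dots,X^*_{in_i}$ independently from $\mathcal N(0,\widehat V_i)$, and set $Q_N^*=Q_N(X^*)$.

**Theorem 3.1.** *Almost surely,*

$$\sup_{x\in\mathbb R}\big|\Pr\nolimits_\mu(Q_N^*\le x\mid X)-\Pr\nolimits_{\mu_0}(Q_N\le x)\big|\to0 .$$

### 3.2. The Wild Bootstrap

Let $W_{ik}$ be i.i.d. weights with mean $0$ and variance $1$, independent of the data. The fourth moment condition on the weights in [4] is not needed. Set $X_{ik}^\star=W_{ik}(X_{ik}-\overline X_{i\cdot})$ and $Q_N^\star=Q_N(X^\star)$.

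**Theorem 3.2.** *Almost surely,*

$$\sup_{x\in\mathbb R}\big|\Pr\nolimits_\mu(Q_N^\star\le x\mid X)-\Pr\nolimits_{\mu_0}(Q_N\le x)\big|\to0 .$$

### 3.3. The Nonparametric Bootstrap

Draw $X^\dagger_{i1},\dots,X^\dagger_{in_i}$ uniformly with replacement from the residuals $X_{ik}-\overline X_{i\cdot}$ of group $i$, and set $Q_N^\dagger=Q_N(X^\dagger)$.

**Theorem 3.3.** *Almost surely,*

$$\sup_{x\in\mathbb R}\big|\Pr\nolimits_\mu(Q_N^\dagger\le x\mid X)-\Pr\nolimits_{\mu_0}(Q_N\le x)\big|\to0 .$$

Equivalently, one resamples the observations and centers the bootstrap means at $\overline X_\bullet$. The description of the procedure in [4] does not mention this centering, but the proof there uses it. It is necessary, because the uncentered statistic diverges when $T\mu\ne0$.

## 4. Statistical Applications

Fix $\alpha\in(0,1)$. Let $c^*_{1-\alpha}$ be the conditional $(1-\alpha)$-quantile of any of the three bootstrap statistics, and let $\varphi^*=\mathbf 1\{Q_N>c^*_{1-\alpha}\}$ be the resulting test. We recover the statements on level and consistency in [4, Section 4.1], with a qualification in the degenerate case.

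**Corollary 4.1.**

*(a) Under $H_0$, we have $\mathrm E_\mu(\varphi^*)\to\alpha$ if $T\Sigma\neq0$, and $\varphi^*=0$ almost surely if $T\Sigma=0$.*

*(b) If $T\mu\ne0$, then $\mathrm E_\mu(\varphi^*)\to1$.*

## 5. Conclusions and Discussion

We have reproved the limit theorem and the three bootstrap theorems of [4] without additional assumptions. Truncation is unnecessary because the parametric bootstrap sees the data only through the matrices $\widehat V_i$. The other two procedures additionally need the largest residual to be $o(\sqrt N)$, and this follows from the convergence of the empirical second moments. The bootstrap variances need no separate theory either, since the calculation that treats the means also treats the mean squares.

The results of [6, 11] concern more general statistics and models, which we have not considered. As in [4], the dimension is fixed and no rate of convergence is claimed.

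## 6. Proofs

We use the strong law of large numbers and the central limit theorem for i.i.d. vectors, Slutsky's lemma, the continuous mapping theorem, and the following two facts [9, Chapter 2].

- *Lévy's theorem.* If characteristic functions converge pointwise to the characteristic function of a law, then the corresponding laws converge weakly to it.
- *Pólya's theorem.* If distribution functions converge weakly to a continuous distribution function, then they converge uniformly.

The first lemma collects everything that is specific to the MATS.

**Lemma 6.1.** *For each $N$, let $Y=(Y_{ik})$ be a random array with independent groups, whose law may depend on $N$. Suppose that $Y_{ik}\in\operatorname{range}V_i$ almost surely and that, for all $i$ and $s$,*

$$S_i:=\frac1{\sqrt{n_i}}\sum_{k=1}^{n_i}Y_{ik}\xrightarrow{\mathcal D}\mathcal N(0,V_i),\qquad
R_{is}:=\frac1{n_i}\sum_{k=1}^{n_i}Y_{iks}^2\xrightarrow{\Pr}\sigma_{is}^2. \tag{6.1}$$

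*Then $\sup_x|\Pr(Q_N(Y)\le x)-\Pr(Z\le x)|\to0$.*

**Proof.** We have $\widehat\sigma_{is}^2(Y)=(n_iR_{is}-S_{is}^2)/(n_i-1)$. Hence (6.1) gives $\widehat D_N(Y)\xrightarrow{\Pr}D>0$ and $\sqrt N\,\overline Y_\bullet\xrightarrow{\mathcal D}\Sigma^{1/2}G$, where $G$ is standard normal in $\mathbb R^{ad}$.

Write $T=UU^\top$ with $U^\top U=I$. For positive definite $A$,

$$T(TAT)^+T=U(U^\top AU)^{-1}U^\top, \tag{6.2}$$

which is continuous in $A$. Therefore $Q_N(Y)\xrightarrow{\mathcal D}G^\top BG$, where $B=\Sigma^{1/2}M\Sigma^{1/2}\ge0$. The matrix $B$ has the same eigenvalues as $M\Sigma$, so diagonalizing it shows that $G^\top BG$ has the law of $Z$. By (6.2), $B=0$ if and only if $U^\top\Sigma^{1/2}=0$, that is, if and only if $T\Sigma=0$.

If $T\Sigma\ne0$, some $\lambda_{is}$ is positive. Then $Z$ has a density, and Pólya's theorem applies. If $T\Sigma=0$, then $T\overline Y_\bullet=0$ because $\overline Y_\bullet\in\operatorname{range}\Sigma$. In that case both $Q_N(Y)$ and $Z$ vanish almost surely. ∎

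**Proof of Theorem 2.1.** Under $H_0$ we have $Q_N=Q_N(\epsilon)$. The errors satisfy (6.1) by the central limit theorem and the law of large numbers. They lie in $\operatorname{range}V_i$ almost surely, since $\mathrm E(v^\top\epsilon_{ik})^2=0$ for each $v$ in a basis of $\ker V_i$. Lemma 6.1 gives

$$\sup_x\big|\Pr\nolimits_{\mu_0}(Q_N\le x)-\Pr(Z\le x)\big|\to0, \tag{6.3}$$

which implies the theorem. ∎

**Fixing the data.** With probability one, in every group, all errors lie in $\operatorname{range}V_i$ and

$$\frac1n\sum_{k=1}^n\epsilon_{ik}\to0,\qquad \frac1n\sum_{k=1}^n\epsilon_{ik}\epsilon_{ik}^\top\to V_i\qquad(n\to\infty). \tag{6.4}$$

Fix such a realization. Then $\widehat V_i\to V_i$, whatever the value of $\mu$. Until the end of the proof of Theorem 3.3, only the resampling is random.

In all three procedures, the bootstrap vectors of group $i$ lie in the span of that group's residuals, which is $\operatorname{range}\widehat V_i\subseteq\operatorname{range}V_i$. By Lemma 6.1, (6.3) and the triangle inequality, **it remains only to check (6.1) for each bootstrap sample.** This concerns one group at a time, so we drop the index $i$.

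**Proof of Theorem 3.1.** For $Y=X^*$, the laws of $S$ and $R_s$ are exactly

$$S\sim\mathcal N(0,\widehat V),\qquad R_s\sim\widehat V_{ss}\,\chi^2_n/n .$$

Since $\widehat V\to V$ and $\chi_n^2/n\xrightarrow{\Pr}1$, (6.1) follows. ∎

For the other two procedures, let $r_k=(\epsilon_k-\overline\epsilon)/\sqrt n$, $k=1,\dots,n$, be the scaled residuals.

**Lemma 6.2.** *Let $f$ be a complex-valued function defined near $0\in\mathbb R$, with $f(0)=0$ and $f(u)=cu^2+o(u^2)$ as $u\to0$. Then, for every $t\in\mathbb R^d$,*

$$\sum_{k=1}^nf(t^\top r_k)\to c\,t^\top Vt .$$

*In particular, $\sum_kf(r_{ks})\to c\,\sigma_s^2$.*

**Proof.** By (6.4), $m_n=n^{-1}\sum_{k\le n}\|\epsilon_k\|^2$ converges, so $\|\epsilon_n\|^2/n=m_n-(1-1/n)m_{n-1}\to0$. For every $K$,

$$\frac14\max_{k\le n}\|r_k\|^2\le\max_{k\le n}\frac{\|\epsilon_k\|^2}n\le\max_{k\le K}\frac{\|\epsilon_k\|^2}n+\sup_{k>K}\frac{\|\epsilon_k\|^2}k ,$$

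and hence $\max_k\|r_k\|\to0$. Given $\eta>0$, we therefore have $|f(t^\top r_k)-c(t^\top r_k)^2|\le\eta\,(t^\top r_k)^2$ for all $k\le n$ once $n$ is large. Now sum over $k$ and use $\sum_k(t^\top r_k)^2=(1-1/n)\,t^\top\widehat Vt\to t^\top Vt$. ∎

Weak convergence to a constant is convergence in probability. By Lévy's theorem, (6.1) thus holds if, for all $t\in\mathbb R^d$ and $\tau\in\mathbb R$,

$$\mathrm E\,e^{\mathrm it^\top S}\to e^{-t^\top Vt/2},\qquad \mathrm E\,e^{\mathrm i\tau R_s}\to e^{\mathrm i\tau\sigma_s^2}. \tag{6.5}$$

**Proof of Theorem 3.2.** For $Y=X^\star$ we have $S=\sum_kW_kr_k$ and $R_s=\sum_kW_k^2r_{ks}^2$. Since $\mathrm EW_1=0$ and $\mathrm EW_1^2=1$, the principal logarithms below are defined near $u=0$ and satisfy

$$f(u):=\log\mathrm E\,e^{\mathrm iuW_1}=-\tfrac12u^2+o(u^2),\qquad g(u):=\log\mathrm E\,e^{\mathrm i\tau u^2W_1^2}=\mathrm i\tau u^2+o(u^2).$$

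By independence, for large $n$,

$$\mathrm E\,e^{\mathrm it^\top S}=\exp\sum_kf(t^\top r_k),\qquad \mathrm E\,e^{\mathrm i\tau R_s}=\exp\sum_kg(r_{ks}).$$

Lemma 6.2 gives (6.5). ∎

**Proof of Theorem 3.3.** For $Y=X^\dagger$, the vector $S$ is the sum of $n$ independent uniform draws from $r_1,\dots,r_n$, and $R_s$ is the sum of their squared $s$-th components. This time take

$$f(u):=e^{\mathrm iu}-1-\mathrm iu=-\tfrac12u^2+o(u^2),\qquad g(u):=e^{\mathrm i\tau u^2}-1=\mathrm i\tau u^2+o(u^2).$$

By independence, and because $\sum_kr_k=0$,

$$\mathrm E\,e^{\mathrm it^\top S}=\Big(1+\frac1n\sum_kf(t^\top r_k)\Big)^n,\qquad \mathrm E\,e^{\mathrm i\tau R_s}=\Big(1+\frac1n\sum_kg(r_{ks})\Big)^n .$$

Since $(1+z_n/n)^n\to e^z$ whenever $z_n\to z$ in $\mathbb C$, Lemma 6.2 gives (6.5). ∎

**Proof of Corollary 4.1.** If $T\Sigma\ne0$, the distribution function of $Z$ is continuous, vanishes at $0$ and is strictly increasing on $[0,\infty)$. By Theorems 3.1–3.3 and (6.3), $c^*_{1-\alpha}$ then converges almost surely to the $(1-\alpha)$-quantile of $Z$, for every $\mu$. Under $H_0$, Theorem 2.1 and Slutsky's lemma give $\mathrm E_\mu(\varphi^*)\to\alpha$. If $T\Sigma=0$, the proof of Lemma 6.1 shows that, almost surely, $c^*_{1-\alpha}=0$ for every $\mu$ and $Q_N=0$ under $H_0$. This proves (a).

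If $T\mu\ne0$, then (6.2) and (6.4) give $Q_N/N\to\mu^\top M\mu>0$ almost surely. Since $c^*_{1-\alpha}$ has a finite limit in both cases above, (b) follows. ∎

## References

[1] M. Baumeister, K. E. Thiel, L. Matits, G. Zimmermann, M. Pauly and P. Sattler. Multivariate and multiple contrast testing in general covariate-adjusted factorial designs. arXiv:2506.15292, 2025.

[2] P. J. Bickel and D. A. Freedman. Some asymptotic theory for the bootstrap. *The Annals of Statistics*, 9:1196–1217, 1981.

[3] S. Csörgő. On the law of large numbers for the bootstrap mean. *Statistics & Probability Letters*, 14:1–7, 1992.

[4] S. Friedrich and M. Pauly. MATS: Inference for potentially singular and heteroscedastic MANOVA. *Journal of Multivariate Analysis*, 165:166–179, 2018. Our comments and numbering refer to arXiv:1704.03731.

[5] F. Konietschke, A. C. Bathke, S. W. Harrar and M. Pauly. Parametric and nonparametric bootstrap methods for general MANOVA. *Journal of Multivariate Analysis*, 140:291–301, 2015.

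[6] P. Sattler, M. Pauly and M. Munko. Quadratic form based multiple contrast tests for comparison of group means. arXiv:2411.10121, 2024.

[7] K. Singh. On the asymptotic accuracy of Efron's bootstrap. *The Annals of Statistics*, 9:1187–1195, 1981.

[8] M. S. Srivastava and T. Kubokawa. Tests for multivariate analysis of variance in high dimension under non-normality. *Journal of Multivariate Analysis*, 115:204–216, 2013.

[9] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[10] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[11] G. Zimmermann, M. Pauly and A. C. Bathke. Multivariate analysis of covariance with potentially singular covariance matrices and non-normal responses. *Journal of Multivariate Analysis*, 177:104594, 2020. Preprint: Multivariate analysis of covariance when standard assumptions are violated, arXiv:1902.10195.
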